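# Which Oblivious Opponents Can Be Anticipated, and with How Much Memory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information state machine is a finite automaton that tracks the belief about an oblivious opponent's policy to within $\lambda$ after every history. Such machines are known to exist when the opponent can switch directly between any two policies. We determine what happens when some switches are forbidden. First, we characterize the switching chains that admit machines for all policies and all $\lambda$. The criterion is acyclicity of a graph on pairs of policies. If the supports of the observations are prescribed, there is still an exact criterion, and it is PSPACE-complete. Under either criterion, $O(\log(1/\lambda))$ bits of memory suffice. Second, we show that outside the criterion every efficiently computable growth rate above this one is the memory requirement of some fixed opponent, up to constant factors in the memory and in $\lambda$. This holds in matching pennies, with an irreducible and aperiodic switching chain, even if the machine only has to choose a good move. One such opponent has machines for every $\lambda$, but their size has no computable bound.

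## 1 Introduction

A player $\mathcal P_2$ in a concurrent stochastic game is *oblivious* if it draws its actions from one of $n$ known policies and changes policy according to a hidden Markov chain with transition matrix $T$. Kalat, Sankaranarayanan and Trivedi [7] let the other player, $\mathcal P_1$, anticipate such an opponent using an *information state machine* (ISM), a finite automaton whose states carry beliefs about the current policy. The machine is *$\lambda$-consistent* if its belief always lies within $\lambda$ of the Bayesian one. Their synthesis algorithm is guaranteed to succeed when all entries of $T$ exceed a threshold, which is at least $1/(2n)$. However, an opponent that works through the stages of a task can make only some switches. For which chains do consistent machines exist? When they exist, how large must they be?

Consider rock-paper-scissors against three policies. Policy $\pi_1$ plays rock and paper with probabilities $2/3$ and $1/3$, policy $\pi_2$ reverses these probabilities, and $\pi_3$ plays scissors. From $\pi_1$ or $\pi_2$ the opponent stays or moves to $\pi_3$ with equal probability. From $\pi_3$ it picks a policy uniformly. This chain mixes quickly. Yet after $k$ rocks and $l$ papers the odds of $\pi_1$ against $\pi_2$ are $2^{k-l}$, so an accurate machine would need an unbounded counter.

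We show that a generalization of this example is the only structural obstruction. One might then expect each opponent to have either small machines or none. This turns out to be false.

**Contributions.**

1. *Existence:* We give a necessary and sufficient condition on $T$ and the observation supports for consistent machines to exist whatever the action probabilities are (Section 3).
2. *Checking the Condition:* For unrestricted policies the condition is decidable in polynomial time. For prescribed supports it is PSPACE-complete (Section 3.1).
3. *Memory Requirements:* For every nondecreasing, efficiently computable $f(k)\ge k$, we construct an opponent for which precision $2^{-k}$ takes at least $f(k-7)$ and at most $O(f(k+8))$ bits (Section 4).
4. *Limits of Synthesis:* There is an opponent with consistent machines at every precision on which every sound synthesis procedure fails for all small $\lambda$ (Section 5).

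**Related Work.** Forgetting of beliefs is classically proved through Birkhoff's contraction theorem [1,8], and subrectangular matrices were introduced into filtering by Kaijser [6]. For strictly positive $T$, Feng and Meng [5] round the belief in Hilbert's metric and obtain $O(\lambda^{-(n-1)})$ states. They also prove polynomial lower bounds for two hidden states. The sufficiency part of our Theorem 1 is this rounding argument, applied to blocks of observations.

Chatterjee, Lurie et al. [4] study finite-state belief tracking in general games under the name *monitorability*. They give examples where it fails, and sufficient conditions for it. Their checkable condition for games with signals requires all long matrix products to be strictly positive. This fails in our setting as soon as one policy avoids an action. Approximation of probabilistic automata by finite automata goes back to Paz [10], and Chadha et al. [3] show that it is undecidable for given thresholds. To our knowledge, neither an exact structural criterion nor a superpolynomial lower bound for a fixed model with machines at every precision was known.

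Our constructions use Turakainen's conversion of signed weights into probabilities [12], the restarting of a probabilistic automaton as in Blondel and Tsitsiklis [2], and automata for invalid computations [9]. Matrix products with unbounded sublinear growth were found by Protasov and Jungers [11]. Varney and Morris [13] rescale such growth by Kronecker powers, as we do.

## 2 Problem Definition

We use the model of [7]. A game arena has a finite state set $S$, and $\mathcal P_2$ has a finite action set $A^{(2)}$. An *opponent* is a list of policies $\pi_1,\dots,\pi_n:S\to\mathcal D(A^{(2)})$ together with a stochastic $n\times n$ matrix $T$. The first policy is uniformly distributed. An *observation* is a pair $o=(s,a)\in S\times A^{(2)}$.

Vectors are rows unless stated otherwise, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the $L_1$ norm and $[\mathbf x]=\mathbf x/\|\mathbf x\|$. Let
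$$M_o=\mathrm{diag}(\pi_1(o),\dots,\pi_n(o))\,T .$$
A matrix subscripted by a word denotes the product of the matrices of its letters. A *history* is an observation sequence $\sigma$ that the arena permits and that has $M_\sigma\neq0$. The *belief* after $\sigma$ is $[\mathbf 1M_\sigma]$.

**Definition 1 (Anticipable Opponent).** An ISM is a deterministic finite automaton over observations whose states are labelled by beliefs, the initial label being uniform. It is *$\lambda$-consistent* if every history $\sigma$ leads to a state whose label is within $\lambda$ of $[\mathbf 1M_\sigma]$. Let $N(\lambda)$ be the least number of states of such a machine, or $\infty$ if there is none. The opponent is *anticipable* if $N(\lambda)<\infty$ for all $\lambda>0$.

For nonzero nonnegative vectors with the same support, *Hilbert's distance* is
$$d_H(\mathbf x,\mathbf y)=\max_i\ln(x_i/y_i)-\min_i\ln(x_i/y_i),$$
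where $i$ ranges over the support. It ignores scaling and satisfies the triangle inequality. We use three standard facts.

- **(H1)** $\|[\mathbf x]-[\mathbf y]\|\le e^{d_H(\mathbf x,\mathbf y)}-1$.
- **(H2)** $d_H(\mathbf xE,\mathbf yE)\le d_H(\mathbf x,\mathbf y)$ if $E$ is nonnegative and $\mathbf xE\ne0$.
- **(H3)** For each strictly positive matrix $E$, square or not, there is $\rho<1$ with $d_H(\mathbf xE,\mathbf yE)\le\rho\, d_H(\mathbf x,\mathbf y)$ for all positive $\mathbf x,\mathbf y$ (Birkhoff [1]).

## 3 Existence of Consistent Machines

Let $\mathcal C$ be a family of nonempty subsets of $\{1,\dots,n\}$ that covers this set. The policies *conform* to $\mathcal C$ if, for every observation $o$, the set $\{i:\pi_i(o)>0\}$ is empty or belongs to $\mathcal C$. The family of all nonempty subsets imposes no restriction.

Let $I_C$ be the diagonal indicator matrix of $C$. A *$\mathcal C$-product* of length $\ell\geq1$ is a matrix $I_{C_1}T\cdots I_{C_\ell}T$ with all $C_t\in\mathcal C$. A nonnegative matrix is *subrectangular* if its support is the Cartesian product of a set of rows and a set of columns. Multiplying on either side by a nonnegative matrix preserves this property.

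**Definition 2 (Split).** A *split* is a $\mathcal C$-product $E$ with indices $i,j$ such that $E_{ii}>0$, $E_{jj}>0$, and $j$ is not reachable from $i$ in the graph of positive entries of $E$.

**Theorem 1.** *For given $T$ and $\mathcal C$, the following are equivalent.*

- *(a) In every arena, every opponent with matrix $T$ and policies conforming to $\mathcal C$ is anticipable.*
- *(b) Every such opponent has $N(\lambda)=O(\lambda^{-(n-1)})$ as $\lambda\to0$.*
- *(c) There is no split.*
- *(d) For some $L$, all $\mathcal C$-products of length $L$ are subrectangular.*

*Proof.* Clearly (b) implies (a).

**(a) implies (c).** Suppose that $E=I_{C_1}T\cdots I_{C_\ell}T$ and $i,j$ form a split. Let $K=2/\min(E_{ii},E_{jj})$. Let $\Delta_i$ be the identity matrix with its $i$-th diagonal entry changed to $K$, and define $\Delta_j$ likewise.

We define policies in a one-state arena by giving the diagonal matrix of probabilities of each action. For a small $\eta>0$, there is one action with matrix $\eta I_C$ for each $C\in\mathcal C$. Two more actions have matrices $\eta\Delta_iI_{C_1}$ and $\eta\Delta_jI_{C_1}$. Finally, each $C\in\mathcal C$ has a filler action, and each policy divides its remaining probability evenly among the fillers of the sets containing it. These policies conform to $\mathcal C$.

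There are words $v,w$ with $M_v$ proportional to $V=\Delta_iE$ and $M_w$ proportional to $W=\Delta_jE$. Every $v^kw^l$ is a history. Let $p(k,l)>0$ be the $j$-th entry of its belief.

Fix $l$, and let $U$ be the set of indices reachable from $i$. No mass leaves $U$, and $E$ is substochastic. Hence $\mathbf 1V^kW^l$ has mass at most $nK^l$ outside $U$, whereas its $i$-th entry is at least $2^kE_{ii}^l$. Thus $p(k,l)\to0$ as $k\to\infty$.

Now fix $k$. One application of $W$ changes $p$ to some $p'\ge 2p/(1+Kp)$, so $1/p'\le 1/(2p)+K/2$. Thus $\liminf_{l\to\infty}p(k,l)\ge1/K$.

In a machine with $N$ states, all words $v^kw^l$ with $k,l$ positive multiples of $N!$ lead to the same state. Therefore no machine is $\lambda$-consistent for $\lambda<1/(2K)$.

**(c) implies (d).** Supports of nonnegative matrices form a finite semigroup. By Ramsey's theorem, there is $L$ such that every $\mathcal C$-product of length $L$ has a factor $E$ whose support is idempotent.

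Suppose $E_{pq}>0$ and $E_{p'q'}>0$. Since $E^n$ has the same support as $E$, some path from $p$ to $q$ repeats a vertex $i$. Idempotence gives $E_{pi},E_{ii},E_{iq}>0$. Likewise $E_{p'j},E_{jj},E_{jq'}>0$ for some $j$. There is no split, so $j$ is reachable from $i$, and hence $E_{pq'}>0$. Thus $E$ is subrectangular, and so is the whole product.

**(d) implies (b).** Consider the finitely many nonzero matrices $M_\sigma$ with $|\sigma|=L$. They are subrectangular. Applying (H3) to their positive submatrices shows that they all contract $d_H$ by a common factor $\rho<1$.

A belief $[\mathbf xM_\sigma]$ is a convex combination of normalized rows of $M_\sigma$, and these have a common support. Its nonzero entries are therefore at least some constant $\beta>0$. On beliefs with this property and a given support, $d_H(\mathbf x,\mathbf y)\le2\|\mathbf x-\mathbf y\|/\beta$. Hence these beliefs have an $\eta$-net for $d_H$ of size $O(\eta^{-(n-1)})$. Take $\eta=(1-\rho)\ln(1+\lambda)$.

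A state of the machine is a pair $(\mathbf x,\sigma)$ with label $[\mathbf xM_\sigma]$. Here $\mathbf x$ is a net point or the uniform belief, $|\sigma|<L$, and $\mathbf xM_\sigma\neq0$. Observations are appended to $\sigma$. When $|\sigma|$ reaches $L$, the machine rounds $[\mathbf xM_\sigma]$ to the net and empties $\sigma$.

Supports are tracked exactly. Each block turns a Hilbert error $t$ into at most $\rho t+\eta$, so the error never exceeds $\ln(1+\lambda)$. By (H2) and (H1), the machine is $\lambda$-consistent. ∎

### 3.1 Checking the Condition

**Definition 3 (Pair Graph).** The *pair graph* has a vertex $(i,j)$ whenever $i\ne j$ and $\{i,j\}\in\mathcal C$. It has an edge $(i,j)\to(i',j')$ whenever
$$T_{ii'}>0,\qquad T_{jj'}>0,\qquad T_{ij'}=0 .$$

**Theorem 2.** *If $\mathcal C$ is closed under nonempty subsets, the conditions of Theorem 1 hold if and only if the pair graph is acyclic. In particular, one can decide in polynomial time whether every opponent with matrix $T$ is anticipable. For arbitrary, explicitly listed $\mathcal C$, deciding the conditions is PSPACE-complete.*

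*Proof.* Let $(i_t,j_t)_{0\le t<\ell}$ be a cycle of the pair graph, and put $E=\prod_t I_{\{i_t,j_t\}}T$. The diagonal entries at $i_0$ and $j_0$ are positive. A path from $i_0$ that contributes to $E$ must be at $i_t$ at each time $t<\ell$, so it cannot end at $j_0$. All rows other than $i_0$ and $j_0$ vanish. Hence $E,i_0,j_0$ form a split.

Conversely, let the pair graph be acyclic. Take two paths $(i_t)$ and $(j_t)$ that contribute to a $\mathcal C$-product of length $L=n^2$. If $T_{i_tj_{t+1}}=0$ for all $t<L$, then $(i_t,j_t)_{t<L}$ is a walk in the pair graph that repeats a vertex. This is impossible, so $T_{i_tj_{t+1}}>0$ for some $t$. Then $i_0,\dots,i_t,j_{t+1},\dots,j_L$ also contributes to the product, which proves (d).

For arbitrary $\mathcal C$, a split can be guessed one factor at a time, storing only the support of the product. The problem is thus in PSPACE by Savitch's theorem.

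For hardness, take a deterministic machine that decides a PSPACE-complete language. On a given input it uses space $p$ and fewer than $2^p$ steps, with $p$ polynomial in the input length. A *block* consists of a configuration, a $p$-bit counter and a separator. Let $\mathcal L$ consist of the words that exhibit one of these faults:

- a violation of the block format, or a rejecting block;
- a nonhalting block not followed by its successor configuration with the counter increased by one, where overflow counts as a fault;
- an accepting block not followed by the initial configuration with counter zero.

A nondeterministic automaton of polynomial size recognizes $\mathcal L$ by guessing the position of the fault. If the machine accepts, repeating its run gives an infinite word without faults. Conversely, an infinite word without faults has infinitely many accepting blocks because of the counters, and the run from the initial configuration leads from each to the next. By König's lemma, the machine rejects if and only if every sufficiently long word has a factor in $\mathcal L$.

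Let $q_0$ be the automaton's initial state, which is not final. Add a new state $q_1$. On every letter, add edges from all states to $q_0$, from $q_1$ to itself, and from final states to all states. Write $\xrightarrow{w}$ for the resulting relation on states.

If $w$ has a factor in $\mathcal L$ that avoids its first and last letters, then $\xrightarrow{w}$ is the full relation. If $w$ has no factor in $\mathcal L$, then $q_0\xrightarrow{w}q_0$ and $q_1\xrightarrow{w}q_1$, but not $q_0\xrightarrow{w}q_1$. Indeed, a path from $q_0$ to $q_1$ must visit a final state. Its segment from the preceding visit of $q_0$ to the first such visit would spell a word of $\mathcal L$.

Finally, index the policies by pairs $(q,a)$ of a state and a letter. Let $T$ move from $(q,a)$ uniformly to the pairs $(q',a')$ with $q\xrightarrow{a}q'$. Let $\mathcal C$ consist of the sets $C_a$ of pairs with second component $a$. The $\mathcal C$-product for $w$ is positive at $((q,a),(q',a'))$ exactly when $w$ starts with $a$ and $q\xrightarrow{w}q'$. So (d) holds if and only if the machine rejects. ∎

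*Example 1.* Let the policies be unrestricted. If all $T_{ii}$ are positive, any zero $T_{ij}$ gives a loop at $(i,j)$. For such chains, strict positivity is necessary as well as sufficient.

If the only zero of $T$ is $T_{11}$, every edge leads from some $(1,j)$ to some $(i',1)$, so the graph is acyclic. If the only zeros are $T_{11}$ and $T_{22}$, then $(1,2)\to(2,1)\to(1,2)$ is a cycle. Thus one policy that is never used twice in a row is harmless, but two can defeat every machine.

## 4 Memory Requirements

An individual opponent may be anticipable despite a split. We now show that the memory it requires can grow at almost any rate.

We work in *matching pennies*. There is one state, both players choose from $\{0,1\}$, and $\mathcal P_1$ receives $1$ for a match and $-1$ otherwise. The lower bound will hold for a weaker task than tracking beliefs.

**Definition 4 (Safe Strategy).** A deterministic finite automaton whose states are labelled by moves of $\mathcal P_1$ is *$\lambda$-safe* if, after every history, its move has conditional expected reward at least $-\lambda$. Let $N_{\rm play}(\lambda)$ be the least number of states of such an automaton.

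The two moves have opposite expected rewards, so a safe move is one within $2\lambda$ of a best response. Best responses to the labels of a $\lambda$-consistent ISM are $\lambda$-safe. Hence $N_{\rm play}(\lambda)\le N(\lambda)$.

Call a partial function $\varphi:\mathbb N\rightharpoonup\mathbb N$ *honest* if $\varphi(j)\ge j$ on its domain and some Turing machine computes it in binary, halting exactly on that domain, in time polynomial in the length of the output.

**Theorem 3.** *Let $\varphi$ be honest, and let $f(k)=\max\{\varphi(j):j\le k\}$, with $\max\emptyset=0$. There is a matching pennies opponent with deterministic policies and a rational, irreducible, aperiodic matrix $T$, and there is a constant $c$, such that for all $k\ge7$,*
$$f(k-7)\ \le\ \log_2N_{\rm play}(2^{-k})\ \le\ \log_2N(2^{-k})\ \le\ c\,\big(f(k+8)+k\big).$$

*Example 2.* For rational $\alpha\ge1$, the function $\varphi(j)=\lfloor j^\alpha\rfloor$ gives an opponent that requires $\Theta(\log^\alpha(1/\lambda))$ bits. The function $\varphi(j)=2^j$ gives one that requires $\Theta(1/\lambda)$ bits. Towers of exponentials are honest too.

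The proof has four steps.

- (a) We express computations of $\varphi$ by a function $h$ on words that is given by matrix products.
- (b) We build a register whose square, after $t$ letters, reaches order $t/h(z)$ if a word $z$ is repeated exponentially often. Further repetitions saturate it.
- (c) We make a fast register, a slow register and a clock of weight $t$ compete for the belief. Under repetition of $z$, the fast register exceeds the slow one at first and is later overtaken. A safe strategy has to count long enough to tell these phases apart.
- (d) We show that the clock eventually dominates on all inputs, so that finite memory suffices.

### 4.1 Encoding Computations

A *rational series* over an alphabet $\Gamma$ is a function $z\mapsto\boldsymbol\alpha G_z\boldsymbol\beta$, where the row $\boldsymbol\alpha$, the matrices $G_a$ and the column $\boldsymbol\beta$ have rational entries. Direct sums and Kronecker products show that rational series are closed under linear combinations and pointwise products.

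They include letter counts, powers of $2$ with a letter count as exponent, and indicators of regular languages. They also include the value, in a fixed base, of the digit string output by a deterministic finite transducer. To see this, keep the pair $(1,\text{value})$ in two coordinates reserved for the current control state.

**Lemma 1.** *From a Turing machine computing a partial function $\varphi$ one can construct a rational series $\mathrm{err}:\Gamma^*\to\mathbb N$ that vanishes exactly on the words*
$$z_j=c_0\diamond c_1\diamond\cdots c_t\diamond\mathsf a^{\,j}\,\mathsf b^{\,\varphi(j)},$$
*where $j\in\mathrm{dom}\,\varphi$ and $c_0,\dots,c_t$ is the computation on input $j$. If the machine witnesses that $\varphi$ is honest, then $|z_j|=O(\varphi(j)+1)$.*

*Proof.* At polynomial cost, assume that the machine has a single one-sided tape and halts on the leftmost cell with only its output on the tape. Write a configuration with the control state just before the scanned cell, and append one blank at each step. The successor map $\mathrm{next}$ is then computed by a deterministic transducer.

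Let $\mathcal R$ be the regular language of words $c_0\diamond\cdots c_t\diamond\mathsf a^*\mathsf b^*$ in which all configurations are well formed, $c_0$ is initial, and exactly $c_t$ is halting. On $\mathcal R$, one transducer outputs $c_1\diamond\cdots c_t\diamond$. Another outputs $\mathrm{next}(c_0)\diamond\cdots\mathrm{next}(c_{t-1})\diamond$, recognizing $c_t$ by its first symbol.

Read symbols as distinct nonzero digits, and let $e_1$ be the difference of the two output values. Let $e_2$ be the input numeral minus the number of $\mathsf a$'s. Let $e_3$ be the output numeral minus the number of $\mathsf b$'s. Then
$$\mathrm{err}(z)=1_{\{z\notin\mathcal R\}}+e_1(z)^2+e_2(z)^2+e_3(z)^2$$
has the required zeros. In the honest case, $j\le\varphi(j)$, and the written computation has length polynomial in $\log(\varphi(j)+2)$. ∎

### 4.2 Constructing the Opponent

Fix any rational series $h\ge1$ over $\Gamma$, and write $\ell=\ell(z)=|z|+1$. Choose a representation $\ell(z)h(z)=\boldsymbol\alpha G_z\boldsymbol\beta$ of dimension $d_0$ with $\|\boldsymbol\alpha\|=1$. Let the integer $B\geq1$ bound all $|\beta_q|$ and all absolute row sums of the $G_a$. Then $\ell\, h(z)\le B^\ell$. Put
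$$d=2d_0+1,\qquad \theta=\frac1{400(2d+4)B},\qquad \varepsilon(z)=\ell\,\theta^{2\ell}h(z),\qquad R(z)=\frac1{\theta^{\ell}h(z)} .$$
Direct substitution gives
$$400\,\varepsilon(z)\le2^{-\ell},\qquad 400(2d+4)\le R(z)\le\theta^{-\ell},\qquad \varepsilon(z)R(z)^2=\frac{\ell}{h(z)} .\tag{1}$$

Let $\#$ be a new letter. The next lemma provides a slow register ($\kappa=1$) and a fast one ($\kappa=20$).

**Lemma 2.** *For $\kappa\in\{1,20\}$ there are nonnegative rational matrices $F^\kappa_a$, for $a\in\Gamma\cup\{\#\}$, with the following properties. If $w\in\Gamma^*$, then $\|\mathbf 1F^\kappa_w\|\le d+3$. If $w=u_0\#u_1\#\cdots u_m\#u'$ with $u_i,u'\in\Gamma^*$, then*
$$x_m\le\|\mathbf 1F^\kappa_w\|\le x_m+3,$$
*where $0\le x_0\le2d+1$ and*
$$x_i=\big(1-\kappa^2\varepsilon(u_i)\big)\,x_{i-1}+\kappa^2\varepsilon(u_i)\,\frac{R(u_i)}{\kappa}.\tag{2}$$

*Proof.* Define stochastic matrices $P_a$ on $d$ states: the pairs $(q,s)$ with $1\le q\le d_0$ and $s=\pm1$, and an absorbing state $\bot$. From $(q,s)$, move to $(q',s\cdot\mathrm{sgn}\,G_a(q,q'))$ with probability $\theta^2|G_a(q,q')|$. Move to $\bot$ with the remaining probability.

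Let $\boldsymbol\mu$ put mass $|\alpha_q|$ on $(q,\mathrm{sgn}\,\alpha_q)$. Let the column $\mathbf g$ have entries $1-s\kappa^2\theta^2\beta_q\in[0,2]$ at $(q,s)$ and $1$ at $\bot$. The mass of $\boldsymbol\mu P_z$ at $(q,1)$ minus its mass at $(q,-1)$ is $\theta^{2|z|}(\boldsymbol\alpha G_z)_q$. Therefore
$$\boldsymbol\mu P_z\mathbf g=1-\kappa^2\varepsilon(z).$$

The matrices $F_a^\kappa$ act on vectors $(\mathbf x,y_0,y_1,y_2)\in\mathbb R^{d+3}$, sending them to
$$\begin{aligned}
&\big(\mathbf xP_a,\ y_0,\ \theta y_1,\ \theta(y_1+y_2)\big)&&\text{for }a\in\Gamma,\\
&\big((\mathbf x\mathbf g+\kappa\theta y_2)\,\boldsymbol\mu,\ y_0,\ y_0,\ y_0\big)&&\text{for }a=\# .
\end{aligned}$$
Start from $\mathbf 1$. When $t$ letters have been read since the start or the last $\#$, we have $(y_0,y_1,y_2)=(1,\theta^t,(t+1)\theta^t)$. All three are at most $1$. Letters of $\Gamma$ preserve $\|\mathbf x\|$.

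After the first $\#$, $\mathbf x=x_0\boldsymbol\mu$ with $x_0\le2d+1$. Each later block $z\#$ multiplies the coefficient of $\boldsymbol\mu$ by $1-\kappa^2\varepsilon(z)$ and adds $\kappa\ell\theta^\ell=\kappa\varepsilon(z)R(z)$. This is (2). ∎

*Competing components.* Number the letters of $\Gamma\cup\{\#\}$ as $0,\dots,r-1$, and let
$$A_a=(F^{1}_a\otimes F^{1}_a)\ \oplus\ (F^{20}_a\otimes F^{20}_a)\ \oplus\ \begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
Let $Q$ be the index set and $*$ its last element. The first two parts of $\mathbf 1A_w$ have masses
$$X(w)=\|\mathbf 1F^1_w\|^2,\qquad Y(w)=\|\mathbf 1F^{20}_w\|^2 .$$
The third part, the clock, equals $(1,|w|+1)$.

Choose a rational $\zeta>0$ such that $\zeta\sum_aA_a$ has row sums at most $1/4$. Let $p_q$ be $1$, $0$ and $1/2$ on the three parts of $Q$, respectively. Define $W_a=\zeta A_a$ for $a<r$, and
$$W_r(q,q')=\frac{c_q}{|Q|},\qquad W_{r+1}(q,q')=\frac{p_q}{2|Q|},\qquad W_{r+2}(q,q')=\frac{1-p_q}{2|Q|},$$
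where $c_q\ge1/4$ is chosen to make $\sum_aW_a$ stochastic. Set $W_a=0$ for $a>r+2$.

*The opponent $\mathcal O_h$.* Its policies are indexed by $(q,i)\in Q\times\{0,\dots,r+2\}$.

- For $i>0$, policy $(q,i)$ plays $0$ and is followed by $(q,i-1)$.
- Policy $(q,0)$ plays $1$ and is followed by $(q',a)$ with probability $W_a(q,q')$.

Every index reaches $(*,0)$ through $W_r$, and $(*,0)$ reaches every index through $W_{r+2}$. There is also a loop at $(*,0)$. So $T$ is irreducible and aperiodic.

The list of policies has repetitions. They can be removed by letting the policies differ at a game state that is never visited. The lower bound concerns only the opponent's actions, so it does not depend on telling copies apart.

*Beliefs.* A history that contains a $1$ has the form $0^{a_0}1\,0^{a_1}1\cdots0^{a_t}1\,0^j$. Its *working word* $w$ is the longest suffix of $a_1\cdots a_t$ whose letters are all less than $r$.

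Given the history up to some $1$, let $\nu$ be the distribution of $q$ for the policy $(q,0)$ that played it. At the first $1$, $\nu$ is uniform. Each further block $0^a1$ replaces $\nu$ by $[\nu W_a]$, which is uniform again if $a\ge r$. Thus $\nu=[\mathbf 1A_w]$ at the last $1$. Every block with $a\le r+2$ has positive probability, since $W_a(*,*)>0$.

The belief after the whole history is $\Phi_j(\nu)$, where
$$\Phi_j(\nu)(q,i)\ \propto\ (\nu W_{i+j})(q).\tag{3}$$
For $j=r+1$, the next action is $1$ with probability $\sum_q\nu_qp_q$. The expected reward of move $1$ is then
$$\frac{X(w)-Y(w)}{X(w)+Y(w)+|w|+2}.\tag{4}$$

### 4.3 Lower and Upper Bounds

**Lemma 3.** *For every $z\in\Gamma^*$ and $\lambda<1/(87h(z))$, the opponent $\mathcal O_h$ has $N_{\rm play}(\lambda)>2^{|z|}$.*

*Proof.* Write $h,\varepsilon,R$ for their values at $z$, and let $w_m=\#(z\#)^m$. For $m\geq1$ we have $|w_m|+2\le4m\ell$. By Lemma 2 and (1),
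$$0\ \le\ \|\mathbf 1F^\kappa_{w_m}\|-\frac R\kappa\Big(1-(1-\kappa^2\varepsilon)^m\Big)\ \le\ 2d+4\ \le\ \frac R{400}.$$

Let $m_1=\lceil1/(400\varepsilon)\rceil$. For $m_1\le m\le2m_1$ we have $1/400\le m\varepsilon\le1/100$. Hence, at $w_m$,
$$\sqrt Y\ge\frac R{40},\qquad \sqrt X\le\frac R{100}+\frac R{400}=\frac R{80},\qquad |w_m|+2\le\frac{\ell}{25\varepsilon}=\frac{R^2h}{25}\le64hY .$$
In particular $X\le Y/4$. By (4), the expected reward of move $1$ is at most
$$-\frac{3/4}{5/4+64h}\ \le\ -\frac1{87h}.$$

Let $m_2=\lceil1/\varepsilon\rceil$. At $w_{m_2}$,
$$\sqrt X\ge\frac R2,\qquad \sqrt Y\le\frac R{20}+\frac R{400}\le\frac R4,\qquad |w_{m_2}|+2\le\frac{8\ell}\varepsilon\le32hX .$$
The same calculation shows that move $0$ now has expected reward at most $-1/(87h)$.

Suppose a $\lambda$-safe automaton has at most $m_1$ states. Let $s_m$ be its state after reading $1$ followed by the blocks $0^a1$ that spell $w_m$. Since $s_{m+1}$ is a function of $s_m$, the sequence is periodic from $m_1$ on, with period at most $m_1$. So $s_{m_2}=s_m$ for some $m_1\le m\le2m_1$.

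After a further $0^{r+1}$, the automaton makes the same move on both histories, and this move is unsafe on one of them. Hence $N_{\rm play}(\lambda)>m_1\ge2^\ell$. ∎

**Lemma 4.** *There is a constant $c'$, depending only on $\mathcal O_h$, with the following property. If $\lambda\le1/2$, $L\geq0$, and every $z$ with $h(z)\le256/\lambda$ has $|z|\le L$, then*
$$\log_2N(\lambda)\le c'\big(L+\log_2(1/\lambda)\big).$$

*Proof.* Put $H=256/\lambda$, $R_0=\theta^{-(L+1)}$ and $t_0=\lceil HR_0^2\rceil$.

*Long working words.* Consider one step of (2), for either $\kappa$. If $h(u_i)\le H$, then $R(u_i)\le R_0$, so $x_i\le\max(x_{i-1},R_0)$. Otherwise, convexity of the square and (1) give
$$x_i^2\ \le\ x_{i-1}^2+\varepsilon(u_i)R(u_i)^2\ \le\ x_{i-1}^2+\ell(u_i)/H .$$
By induction, $x_m^2\le R_0^2+|w|/H$. Since $(x+3)^2\le2x^2+18$, every word $w$ satisfies
$$X(w),\,Y(w)\ \le\ 3R_0^2+2|w|/H .$$

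For $|w|\ge t_0$, the vector $\mathbf 1A_w$ therefore has mass at most $7R_0^2+4|w|/H\le11|w|/H$ outside $*$. Its mass at $*$ is $|w|+1$. Thus $\|\nu-\nu_*\|\le22/H$, where $\nu_*$ is the point mass at $*$.

The linear map on the right of (3) is substochastic, and its value at $\nu_*$ has norm at least $\|\nu_*W_{r+2}\|=1/4$. Using $\|[\mathbf x]-[\mathbf y]\|\le2\|\mathbf x-\mathbf y\|/\|\mathbf y\|$, we obtain
$$\|\Phi_j(\nu)-\Phi_j(\nu_*)\|\le176/H<\lambda .$$
So the label $\Phi_j(\nu_*)$ serves all working words of length at least $t_0$.

*Short working words.* While $|w|<t_0$, the machine stores $|w|$ and an approximation $\hat\xi$ of $\xi=\mathbf 1A_w$. It starts with $\hat\xi=\mathbf 1$. On a letter $a<r$, it multiplies by $A_a$ and rounds every nonzero entry down to an integer power of $(1+\lambda)^{1/t_0}$.

The matrices are nonnegative, so $\xi/(1+\lambda)\le\hat\xi\le\xi$ entrywise. By (H2) and (H1), the label $\Phi_j([\hat\xi])$ is within $\lambda$ of the belief. The nonzero entries of $\xi$ lie between $2^{-O(t_0)}$ and $2^{O(t_0)}$. Each entry of $\hat\xi$ therefore takes $O(t_0^2/\lambda)$ values.

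*The machine.* It also stores the number $j\le r+2$ of trailing zeros. It replaces $(|w|,\hat\xi)$ by a flag when $|w|$ reaches $t_0$, and returns to the empty working word on a letter $a\ge r$. The $r+3$ histories without a $1$ get their own states with exact labels. There are $(t_0/\lambda)^{O(1)}$ states in total, and $\log t_0=O(L+\log(1/\lambda))$. ∎

*Proof of Theorem 3.* Take $\mathrm{err}$ from Lemma 1, let $|z|_{\mathsf a}$ count the letters $\mathsf a$ in $z$, and put
$$h(z)=2^{|z|_{\mathsf a}}+2^{|z|}\,\mathrm{err}(z).$$
Then $h(z_j)=2^j$, and $h(z)\ge2^{|z|}$ for all other words. Consider $\mathcal O_h$ with $\lambda=2^{-k}$.

For $j\le k-7$ in the domain of $\varphi$, we have $\lambda<1/(87h(z_j))$. Lemma 3 gives $\log_2N_{\rm play}(\lambda)>|z_j|\ge\varphi(j)$.

A word with $h(z)\le256/\lambda=2^{k+8}$ either has length at most $k+8$ or equals $z_j$ for some $j\le k+8$. Lemma 4 thus applies with $L=O(f(k+8)+k)$. ∎

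## 5 Limits of Synthesis

Call a procedure *sound* if, given an opponent and a rational $\lambda$, any machine that it returns is $\lambda$-consistent. It may fail or run forever. Algorithm 1 of [7] is such a procedure.

**Theorem 4.** *There is an anticipable opponent, of the form in Theorem 3, for which $N_{\rm play}(2^{-k})$ has no computable upper bound. For every sound procedure there is $\lambda_0>0$ such that the procedure returns no machine for this opponent at any $\lambda<\lambda_0$.*

*Proof.* Let $\varphi(j)=2^{j+t}$ if the $j$-th Turing machine halts on the blank tape after $t$ steps, and leave it undefined otherwise. This function is honest. Since $f(k)$ is finite for every $k$, the opponent of Theorem 3 is anticipable. An upper bound on $N_{\rm play}(2^{-j-7})$ bounds the halting time of the $j$-th machine, so no such bound is computable.

Suppose a sound procedure returned machines for arbitrarily small $\lambda$. Given $k$, run it in parallel on all rational $\lambda\le2^{-k}$ and count the states of the first machine returned. This computes an upper bound on $N(2^{-k})$, a contradiction. ∎

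The construction also shows that Theorem 2 has no counterpart for individual opponents.

**Corollary 1.** *It is undecidable whether a given rational opponent is anticipable.*

*Proof.* Given a Turing machine, let $h(z)=1+2^{|z|}\mathrm{err}(z)$. If the machine halts on finitely many inputs, Lemma 4 shows that $\mathcal O_h$ is anticipable. Otherwise there are arbitrarily long words with $h(z)=1$, and Lemma 3 gives $N(\lambda)=\infty$ for $\lambda<1/87$. ∎

*Remark 1.* These phenomena need exact zeros in the policies. If each policy of $\mathcal O_h$ plays the other action with any positive probability, the policies conform to $\mathcal C=\{\{1,\dots,n\}\}$. Some power of $T$ is positive, so Theorem 1 reduces the memory to $(n-1)\log_2(1/\lambda)+O(1)$ bits.

## 6 Conclusion

Consistent information state machines exist for all action probabilities with given supports exactly when there is no split, and they then have size polynomial in $1/\lambda$. Without this condition, the existence of machines at every precision implies no computable bound on their size, even for an irreducible and aperiodic switching chain.

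Our lower bounds concern guarantees after every history, which is what consistency demands. They use very unlikely histories and do not restrict strategies that are only required to do well in expectation. The constructions also use many policies. It remains open how few policies suffice for memory that is finite at every precision but superpolynomial in $1/\lambda$.
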